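\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}

\begin{document}
\title{An Elementary Proof of Well-Posedness for Conditional Reflected BSDEs with Two Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of H.~Li's existence and uniqueness theorem for backward stochastic differential equations (BSDEs) with two conditional reflections. The driver is Lipschitz, the data are square integrable, the obstacles are continuous, and the conditioning is on a right-continuous subfiltration of the Brownian filtration. The reflecting process is obtained as the uniform limit of an explicit backward recursion. The proof uses no optimal stopping, Doob--Meyer decomposition, Skorokhod map or penalization. It also shows that the obstacles need not be separated, that the subfiltration need not be quasi-left-continuous, and that a square integrable Mokobodzki condition on the projected obstacles is necessary and sufficient for existence.
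\end{abstract}

\textbf{MSC-classification}: 60H10

\section{Introduction}

In a reflected BSDE, a process of finite variation keeps the solution above one obstacle (El Karoui et al.\ \cite{EKPPQ}) or between two obstacles (Cvitani\'c and Karatzas \cite{CK}). Briand, Elie and Hu \cite{BEH} imposed the constraint in expectation; see \cite{FS} for two such constraints. Hu, Huang and Li \cite{HHL} interpolated between the two settings by constraining the conditional expectation with respect to a subfiltration $\mathbb{G}=\{\mathcal{G}_t\}_{t\in[0,T]}$. The version with two barriers, due to Li \cite{Li}, reads
\begin{equation}\label{main}
\begin{cases}
Y_t=\xi+\int_t^T f(s,Y_s,Z_s)ds-\int_t^T Z_sdB_s+K_T-K_t,\\
\E[L_t|\mathcal{G}_t]\le \E[Y_t|\mathcal{G}_t]\le \E[U_t|\mathcal{G}_t],\\
\int_0^T\E[Y_t-L_t|\mathcal{G}_t]dK^+_t=\int_0^T\E[U_t-Y_t|\mathcal{G}_t]dK^-_t=0,
\end{cases}
\end{equation}
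where $K=K^+-K^-$, and $K^\pm$ are continuous, nondecreasing and $\mathbb{G}$-adapted.

The main result of \cite{Li}, Theorem 3.9 there, states that \eqref{main} has a unique square integrable solution. It assumes a Lipschitz driver, square integrable data, continuous and uniformly separated obstacles satisfying the Mokobodzki condition, and a right-continuous, quasi-left-continuous subfiltration. Its proof solves a Dynkin game through two coupled Snell envelopes \cite{KQdC}, takes their Doob--Meyer decompositions, and obtains the last line of \eqref{main} from optimal stopping theory \cite{KQ}. The estimates for $K$ rest on the Skorokhod map in a time-dependent interval \cite{BKR}. Penalization avoids quasi-left-continuity. This was shown in \cite{Li2} for one barrier, and in the Appendix of \cite{Li} for two barriers when the obstacles are It\^o processes and the data satisfy further restrictions. One could also start from the theory of reflected BSDEs in a general filtration \cite{Kl} and then check the continuity of $K$, but this leaves the construction to that theory.

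In this paper, we construct $K$ directly. When the driver does not depend on $(y,z)$, we go backward along a dyadic grid, at each step taking a conditional expectation and moving it to the nearest point between the obstacles. The triangle inequality bounds the total displacement, and a backward induction compares two grids. One elementary $L^2$ inequality turns these two facts into uniform convergence. The limit is continuous because each displacement is controlled by the modulus of continuity of the obstacles \emph{before} conditioning. For a general driver, we take the fixed point in the driver process itself, so that no stability estimate for $K$ is needed. The tools we quote are Doob's inequality, the basic properties of optional projections, It\^o calculus with martingale representation, and the contraction principle.

The result, Theorem \ref{thm}, contains \cite[Theorem 3.9]{Li}. It requires neither separation of the obstacles nor quasi-left-continuity. The Mokobodzki condition is imposed only on the projected obstacles, and in this form it is also necessary.

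Several ingredients are classical. The recursion is the dynamic programming equation of a discrete Dynkin game \cite{Ne}. Recursions of this kind are used to approximate game options and doubly reflected BSDEs whose solvability is already known \cite{Ki,Ch,DL}. Building a process of finite variation from dyadic Doob decompositions follows the proofs of the Doob--Meyer theorem in \cite{Rao,BSV}, and Lemma \ref{energy} is a signed form of the energy inequality for potentials (see \cite[Chapter VI]{DM}). Bounds on the variation of the reflecting process in continuous time can be found in \cite{PZ,KR}. The sign argument in Proposition \ref{estimate} is that of \cite{Li}. Our contribution is the direct construction in Section 2.

Section 2 solves the reflection problem without a driver. Section 3 deduces the well-posedness of \eqref{main}. Section 4 recovers the Dynkin game representation of \cite{Li} from the equation.

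\section{Two-sided reflection in a general filtration}

Fix $T>0$ and a complete probability space $(\Omega,\mathcal{F},\P)$ with a right-continuous filtration $\mathbb{G}=\{\mathcal{G}_t\}_{t\in[0,T]}$. As usual, the null sets are included in $\mathcal{G}_0$. We write $\E_t=\E[\,\cdot\,|\mathcal{G}_t]$, $\|\cdot\|$ for the norm of $L^2=L^2(\Omega,\mathcal{F},\P)$, and $X^*=\sup_{t\le T}|X_t|$. Martingales are taken c\`adl\`ag. We use two classes of processes.
\begin{itemize}
\item $\mathcal{C}^2$: continuous processes $X$, not necessarily adapted, with $X^*\in L^2$.
\item $\mathcal{A}^2_{\mathbb{G}}$: nondecreasing $\mathbb{G}$-adapted processes in $\mathcal{C}^2$ that start from $0$.
\end{itemize}
Every $X\in\mathcal{C}^2$ has an optional projection $\bar X$. This is a c\`adl\`ag adapted process such that $\bar X_\tau=\E[X_\tau|\mathcal{G}_\tau]$ for all stopping times $\tau\le T$, and
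\begin{equation}\label{proj}
\E\int_0^TX_tdA_t=\E\int_0^T\bar X_tdA_t,\qquad A\in\mathcal{A}^2_{\mathbb{G}}.
\end{equation}
See \cite[VI.43, VI.47, VI.57]{DM} for bounded $X$; the general case follows by truncation and Doob's inequality. The process $t\mapsto\E[X_t|\mathcal{G}_t]$ always means $\bar X$.

\begin{lemma}\label{energy}
Let $D\subset[0,T]$ be finite, let $k_t\in L^2$ be $\mathcal{G}_t$-measurable for $t\in D$, and let $\zeta\in L^2$. If $\big|\E_t[\sum_{s\ge t}k_s]\big|\le\E_t[\zeta]$ for all $t\in D$, then
\[
\Big\|\sum_tk_t\Big\|^2\le2\,\|\zeta\|\,\Big\|\sum_t|k_t|\Big\|.
\]
\end{lemma}

\begin{proof}
We have $(\sum_tk_t)^2\le2\sum_tk_t\sum_{s\ge t}k_s$. Conditioning the $t$-th term on $\mathcal{G}_t$ bounds the expectation by $2\sum_t\E[|k_t|\E_t[\zeta]]=2\E[\zeta\sum_t|k_t|]$. Now use the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}\label{key}
Let $\alpha,\beta\in\mathcal{C}^2$, put $a=\bar\alpha$, $b=\bar\beta$, and assume $a_T\le0\le b_T$. Suppose that there are nonnegative supermartingales $h^1,h^2$ and $\eta\in L^2$ such that, for each $t$,
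\[
a_t\le h^1_t-h^2_t\le b_t,\qquad h^1_t+h^2_t\le\E_t[\eta]\qquad\text{a.s.}
\]
Then there are $K^\pm\in\mathcal{A}^2_{\mathbb{G}}$ such that, with $K=K^+-K^-$ and $y_t=\E_t[K_T]-K_t$,
\begin{equation}\label{sk}
a\le y\le b,\qquad\int_0^T(y_t-a_t)dK^+_t=\int_0^T(b_t-y_t)dK^-_t=0.
\end{equation}
\end{proposition}

\begin{proof}
Let $D_n=\{jT2^{-n}:0\le j\le2^n\}$, and let $t'$ denote the successor of a grid point $t<T$. Starting from $y^n_T=0$, define square integrable random variables backward along $D_n$ by
\begin{equation}\label{rec}
y^n_t=\big(\E_t[y^n_{t'}]\vee a_t\big)\wedge b_t,\qquad k^n_t=y^n_t-\E_t[y^n_{t'}].
\end{equation}
Put $k^n_t=0$ at all other times, including $T$, and $K^n_t=\sum_{s<t}k^n_s$. Then $a\le y^n\le b$ on $D_n$, and
\begin{equation}\label{contact}
y^n_t=a_t\ \text{ on }\{k^n_t>0\},\qquad y^n_t=b_t\ \text{ on }\{k^n_t<0\}.
\end{equation}
For $t\in D_n$ we also have
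\begin{equation}\label{pot}
y^n_t=\E_t\Big[\sum_{s\ge t}k^n_s\Big]=\E_t[K^n_T]-K^n_t,
\end{equation}
and we use the last expression to define $y^n$ on all of $[0,T]$. Thus $y^n_t=\E_t[y^n_r]$, where $r$ is the first point of $D_n$ in $[t,T]$.

Next, set
\[
\rho_n=\sup_{|t-s|\le T2^{-n}}|\alpha_t-\alpha_s|\vee|\beta_t-\beta_s|,\qquad w^n_t=\E_t[\rho_n].
\]
By Doob's inequality and dominated convergence, $\|(w^n)^*\|\le2\|\rho_n\|\to0$. If $r\in D_n$ and $0\le r-t\le T2^{-n}$, then
\[
a_t-w^n_t\le\E_t[\alpha_r]\le\E_t[y^n_r]\le\E_t[\beta_r]\le b_t+w^n_t.
\]
At a grid point $t<T$, $|k^n_t|$ is the distance from $\E_t[y^n_{t'}]$ to $[a_t,b_t]$. Hence, for each $t\in[0,T]$,
\begin{equation}\label{near}
a_t-w^n_t\le y^n_t\le b_t+w^n_t,\qquad|k^n_t|\le w^n_t\qquad\text{a.s.}
\end{equation}

\textbf{Step 1.} We bound the total variation $V_n=\sum_t|k^n_t|$ of $K^n$. Put $x=h^1-h^2$ and $h=h^1+h^2$, and let $t\in D_n$, $t<T$. The supermartingale property gives $|\E_t[x_{t'}]-x_t|\le h_t-\E_t[h_{t'}]$. Since $x_t\in[a_t,b_t]$, the point $y^n_t$ lies between $x_t$ and $\E_t[y^n_{t'}]$. Therefore
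\[
|k^n_t|+|y^n_t-x_t|=\big|\E_t[y^n_{t'}]-x_t\big|\le\E_t\big[|y^n_{t'}-x_{t'}|\big]+h_t-\E_t[h_{t'}].
\]
In other words, $|k^n_t|\le\phi_t-\E_t[\phi_{t'}]$, where $\phi=h-|y^n-x|$. As $\phi_T=h_T-|x_T|\ge0$, summation gives
\[
\E_t\Big[\sum_{s\ge t}|k^n_s|\Big]\le\phi_t\le\E_t[\eta],\qquad t\in D_n.
\]
Lemma \ref{energy}, applied to $|k^n|$, yields
\begin{equation}\label{var}
\|V_n\|\le2\|\eta\|.
\end{equation}

\textbf{Step 2.} We compare two grids. Let $m>n$ and $\Delta=y^m-y^n$, and take successors in $D_m$. We claim that
\begin{equation}\label{cmp}
|\Delta_t|\le w^n_t,\qquad t\in D_m.
\end{equation}
This holds at $T$. Suppose that it holds at $t'$. By \eqref{pot}, $\Delta_t=\E_t[\Delta_{t'}]+k^m_t-k^n_t$. Using \eqref{contact} and \eqref{near}, we find that
\begin{align*}
\Delta_t&=a_t-y^n_t\le w^n_t&&\text{on }\{k^m_t>0\},\\
\Delta_t&=y^m_t-b_t\le0&&\text{on }\{k^n_t<0\},\\
\Delta_t&\le\E_t[\Delta_{t'}]\le\E_t[w^n_{t'}]=w^n_t&&\text{elsewhere.}
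\end{align*}
The events $\{k^m_t<0\}$ and $\{k^n_t>0\}$ give $\Delta_t\ge-w^n_t$ in the same way, and \eqref{cmp} follows.

By \eqref{pot} and \eqref{cmp}, Lemma \ref{energy} applies to $k^m-k^n$ with $\zeta=\rho_n$. Together with \eqref{var}, it gives $\|K^m_T-K^n_T\|^2\le8\|\eta\|\|\rho_n\|$. The step function $K^m-K^n$ takes all its values on $D_m$, where it equals $\E_t[K^m_T-K^n_T]-\Delta_t$. So, by Doob's inequality,
\begin{equation}\label{cauchy}
\|(K^m-K^n)^*\|\le2\big(8\|\eta\|\|\rho_n\|\big)^{1/2}+2\|\rho_n\|.
\end{equation}

\textbf{Step 3.} We pass to the limit. By \eqref{cauchy}, there is an adapted process $K$ with $K_0=0$ and $\|(K^n-K)^*\|\to0$. Put $y_t=\E_t[K_T]-K_t$. Doob's inequality gives $\|(y^n-y)^*\|\to0$. We pass to a subsequence along which, almost surely, $K^n\to K$, $y^n\to y$ and $w^n\to0$ uniformly on $[0,T]$.

The jumps of $K^n$ are at most $(w^n)^*$ in size by \eqref{near}, so $K$ is continuous. Its total variation is at most $\liminf_nV_n$, which belongs to $L^2$ by \eqref{var} and Fatou's lemma. Hence the positive and negative variations $K^+,K^-$ of $K$ belong to $\mathcal{A}^2_{\mathbb{G}}$. From \eqref{near} and right-continuity, we get $a\le y\le b$ on $[0,T]$, almost surely.

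Finally, fix a path on which all this holds, and on which \eqref{contact} holds at every point of every grid. Suppose that $t<T$ and $y_t>a_t$. By right-continuity and uniform convergence, there is $\varepsilon>0$ such that $y^n>a$ on $[t,t+\varepsilon]$ for all large $n$. By \eqref{contact}, these $K^n$ are nonincreasing on $[t,t+\varepsilon]$. The same is then true of $K$, so $K^+$ is constant there. Thus $\{t<T:y_t>a_t\}$ is covered by the level sets of $K^+$ of positive length. There are countably many of these, and $dK^+$ charges neither them nor $\{T\}$, because $K^+$ is continuous. Hence $\int_0^T(y_t-a_t)dK^+_t=0$. The argument for $K^-$ is symmetric.
\end{proof}

\section{Well-posedness of doubly conditional reflected BSDEs}

From now on, $B$ is a $d$-dimensional Brownian motion with augmented filtration $\mathbb{F}=\{\mathcal{F}_t\}_{t\in[0,T]}$, and the filtration $\mathbb{G}$ of Section 2 satisfies $\mathcal{G}_t\subset\mathcal{F}_t$. The symbols $\E_t$ and $\bar X$ still refer to $\mathbb{G}$. The solution spaces are those of \cite{Li}.
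\begin{itemize}
\item $\mathcal{S}^2$: the $\mathbb{F}$-adapted processes in $\mathcal{C}^2$.
\item $\mathcal{H}^2$: the $\mathbb{F}$-progressive processes $g$, with values in $\mathbb{R}$ or $\mathbb{R}^d$, such that $\E\int_0^T|g_t|^2dt<\infty$. We use the equivalent norms given by $\|g\|_\gamma^2=\E\int_0^Te^{\gamma t}|g_t|^2dt$.
\item $\mathcal{BV}^2_{\mathbb{G}}$: the differences of two elements of $\mathcal{A}^2_{\mathbb{G}}$.
\end{itemize}
A \emph{solution} is a triple $(Y,Z,K)\in\mathcal{S}^2\times\mathcal{H}^2\times\mathcal{BV}^2_{\mathbb{G}}$ that satisfies \eqref{main} for some decomposition $K=K^+-K^-$ with $K^\pm\in\mathcal{A}^2_{\mathbb{G}}$. The following hypotheses are in force in the rest of the paper.
\begin{itemize}
\item[(A1)] The driver $f:\Omega\times[0,T]\times\mathbb{R}\times\mathbb{R}^d\to\mathbb{R}$ is $\mathbb{F}$-progressive for each $(y,z)$, $f(\cdot,0,0)\in\mathcal{H}^2$, and for some $\lambda>0$,
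\[
|f(t,y,z)-f(t,y',z')|\le\lambda(|y-y'|+|z-z'|).
\]
\item[(A2)] $L,U\in\mathcal{S}^2$, $\xi\in L^2$ is $\mathcal{F}_T$-measurable, and $\bar L_T\le\E_T[\xi]\le\bar U_T$.
\end{itemize}

One a priori estimate serves for both uniqueness and the fixed point argument.

\begin{proposition}\label{estimate}
For $i=1,2$, let $(Y^i,Z^i,K^i)$ solve \eqref{main} with the driver replaced by a process $g^i\in\mathcal{H}^2$. Then, for every $\gamma>1$,
\[
\|Y^1-Y^2\|_\gamma^2+\|Z^1-Z^2\|_\gamma^2\le\frac1{\gamma-1}\|g^1-g^2\|_\gamma^2.
\]
In particular, the two solutions coincide if $g^1=g^2$.
\end{proposition}

\begin{proof}
Write $\hat Y=Y^1-Y^2$, and similarly $\hat Z,\hat K,\hat g$. The measure $dK^{1,+}$ is carried by $\{\bar Y^1=\bar L\}$, and $dK^{2,-}$ by $\{\bar Y^2=\bar U\}$. On both sets $\bar Y^1\le\bar Y^2$. Likewise, $dK^{1,-}$ and $dK^{2,+}$ are carried by $\{\bar Y^1\ge\bar Y^2\}$. By \eqref{proj},
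\[
\E\int_0^Te^{\gamma t}\hat Y_td\hat K_t=\E\int_0^Te^{\gamma t}(\bar Y^1_t-\bar Y^2_t)d\hat K_t\le0.
\]
Apply It\^o's formula to $e^{\gamma t}|\hat Y_t|^2$. The stochastic integral has mean zero, since $\hat Y^*(\int_0^T|\hat Z_t|^2dt)^{1/2}$ is integrable. As $\hat Y_T=0$, we obtain
\[
\gamma\|\hat Y\|_\gamma^2+\|\hat Z\|_\gamma^2\le2\E\int_0^Te^{\gamma t}\hat Y_t\hat g_tdt\le(\gamma-1)\|\hat Y\|_\gamma^2+\frac1{\gamma-1}\|\hat g\|_\gamma^2.
\]
This proves the estimate. If $\hat g=0$, then $\hat Y=0$ and $\hat Z=0$, and the equation gives $\hat K=0$.
\end{proof}

Existence depends on the Mokobodzki condition for the projected obstacles.
\begin{itemize}
\item[(M)] There are nonnegative $\mathbb{G}$-supermartingales $H^1,H^2$ and $\eta_0\in L^2$ such that, for each $t$,
\[
\bar L_t\le H^1_t-H^2_t\le\bar U_t,\qquad H^1_t+H^2_t\le\E_t[\eta_0]\qquad\text{a.s.}
\]
\end{itemize}

\begin{remark}\label{compare}
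Hypotheses (H1)--(H3) of \cite{Li} are (A1)--(A2) together with $\inf_{t,\omega}(U_t-L_t)>0$. Hypothesis (H4) there asks for nonnegative $\mathbb{F}$-supermartingales $S^1,S^2\in\mathcal{S}^2$ with $L\le S^1-S^2\le U$. It implies (M) with $H^i=\bar S^i$ and $\eta_0=(S^1+S^2)^*$, because $\E_s[\bar S^i_t]=\E_s[\E[S^i_t|\mathcal{F}_s]]\le\bar S^i_s$ for $s\le t$.
\end{remark}

\begin{proposition}\label{frozen}
Under {\rm(M)}, equation \eqref{main} with the driver replaced by any $g\in\mathcal{H}^2$ has a unique solution.
\end{proposition}

\begin{proof}
Only existence remains to be shown. Split $X_t=\xi+\int_t^Tg_sds$ as $X=X^1-X^2$, where
\begin{equation}\label{split}
X^1_t=(\xi\vee0)+\int_t^T(g_s\vee0)ds,\qquad X^2_t=((-\xi)\vee0)+\int_t^T((-g_s)\vee0)ds.
\end{equation}
The processes $X^1,X^2\in\mathcal{C}^2$ are nonnegative and nonincreasing, so $\bar X^1,\bar X^2$ are nonnegative $\mathbb{G}$-supermartingales. By (A2) and (M), Proposition \ref{key} applies with
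\[
\alpha=L-X,\quad\beta=U-X,\quad h^1=H^1+\bar X^2,\quad h^2=H^2+\bar X^1,\quad\eta=\eta_0+X^1_0+X^2_0.
\]
Let $K$ and $y$ be the resulting processes. By martingale representation, $X_0+K_T=c+\int_0^TZ_sdB_s$ for some $c\in\mathbb{R}$ and $Z\in\mathcal{H}^2$. The process
\[
Y_t=c+\int_0^tZ_sdB_s-\int_0^tg_sds-K_t=\E[X_t+K_T-K_t|\mathcal{F}_t]
\]
belongs to $\mathcal{S}^2$ and satisfies the first line of \eqref{main}. Conditioning on $\mathcal{G}_t$ gives $\bar Y=\bar X+y$, up to indistinguishability since both sides are c\`adl\`ag. Thus $\bar Y-\bar L=y-a$ and $\bar U-\bar Y=b-y$, and the other two lines of \eqref{main} are exactly \eqref{sk}.
\end{proof}

We can now prove the main theorem. By Remark \ref{compare}, it contains \cite[Theorem 3.9]{Li}.

\begin{theorem}\label{thm}
Let $\mathbb{G}$ be a right-continuous subfiltration of $\mathbb{F}$, and assume {\rm(A1)--(A2)}. Then \eqref{main} has a solution $(Y,Z,K)\in\mathcal{S}^2\times\mathcal{H}^2\times\mathcal{BV}^2_{\mathbb{G}}$ if and only if {\rm(M)} holds. In that case, the solution is unique.
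\end{theorem}

\begin{proof}
Assume (M). For $g\in\mathcal{H}^2$, let $(Y^g,Z^g,K^g)$ be the solution given by Proposition \ref{frozen}, and set $\Phi(g)=f(\cdot,Y^g,Z^g)\in\mathcal{H}^2$. With $\gamma=1+8\lambda^2$, Proposition \ref{estimate} gives
\[
\|\Phi(g)-\Phi(g')\|_\gamma^2\le2\lambda^2\big(\|Y^g-Y^{g'}\|_\gamma^2+\|Z^g-Z^{g'}\|_\gamma^2\big)\le\tfrac14\|g-g'\|_\gamma^2.
\]
So $\Phi$ has a unique fixed point, and the corresponding triple solves \eqref{main}. Any solution $(Y,Z,K)$ equals $(Y^g,Z^g,K^g)$ for $g=f(\cdot,Y,Z)$, and this $g$ is then a fixed point of $\Phi$. Hence the solution is unique.

Conversely, let $(Y,Z,K)$ be a solution, and define $X^1,X^2$ by \eqref{split} with $g=f(\cdot,Y,Z)$. Then
\[
H^1_t=\E_t[X^1_t+K^+_T-K^+_t],\qquad H^2_t=\E_t[X^2_t+K^-_T-K^-_t]
\]
are nonnegative $\mathbb{G}$-supermartingales with difference $\bar Y$. So (M) holds with $\eta_0=X^1_0+X^2_0+K^+_T+K^-_T$.
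\end{proof}

\begin{remark}
(i) If $\bar L<\bar U$ on $[0,T]$, as under the hypotheses of \cite{Li}, then $dK^+$ and $dK^-$ are carried by disjoint sets. They form the Jordan decomposition of $dK$, so $K^+$ and $K^-$ are also unique.

(ii) We used only the right-continuity of the projected obstacles. They can jump even when $\mathbb{G}$ is quasi-left-continuous. For example, let $d=1$, let $\tau$ be the first time $B$ hits $1$, and let $\mathbb{G}$ be generated by the process $I_{\{\tau\le t\}}$. This filtration is quasi-left-continuous, since the law of $\tau$ has no atoms. But $\bar B_t=-\P(\tau\le t)/\P(\tau>t)$ for $t<\tau$, while $\bar B_t=1$ for $t\ge\tau$.
\end{remark}

\section{The associated Dynkin game}

The construction in \cite{Li} also identifies $\bar Y$ with the value of a game \cite[Corollary 4.1]{Li}. This can be read off from the equation by the usual verification argument (compare \cite{CK}). Let $\mathcal{T}_t$ be the set of $\mathbb{G}$-stopping times with values in $[t,T]$.

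\begin{proposition}
Let $(Y,Z,K)$ solve \eqref{main}. For $\tau,\sigma\in\mathcal{T}_t$, put
\[
R_t(\tau,\sigma)=\int_t^{\tau\wedge\sigma}f(s,Y_s,Z_s)ds+\xi I_{\{\tau\wedge\sigma=T\}}+L_\tau I_{\{\tau\le\sigma,\,\tau<T\}}+U_\sigma I_{\{\sigma<\tau\}}.
\]
Then
\[
\E[Y_t|\mathcal{G}_t]=\esssup_{\tau\in\mathcal{T}_t}\essinf_{\sigma\in\mathcal{T}_t}\E_t[R_t(\tau,\sigma)]=\essinf_{\sigma\in\mathcal{T}_t}\esssup_{\tau\in\mathcal{T}_t}\E_t[R_t(\tau,\sigma)].
\]
\end{proposition}

\begin{proof}
Write the equation between $t$ and $\tau\wedge\sigma$, and condition first on $\mathcal{G}_{\tau\wedge\sigma}$ and then on $\mathcal{G}_t$. This gives
\begin{equation}\label{game}
\bar Y_t-\E_t[R_t(\tau,\sigma)]=\E_t\big[(\bar Y_\tau-\bar L_\tau)I_{\{\tau\le\sigma,\,\tau<T\}}-(\bar U_\sigma-\bar Y_\sigma)I_{\{\sigma<\tau\}}+K_{\tau\wedge\sigma}-K_t\big].
\end{equation}
Let $\tau_0=\inf\{s\ge t:K^+_s>K^+_t\}\wedge T$, and define $\sigma_0$ from $K^-$ in the same way. Both belong to $\mathcal{T}_t$. On $\{\tau_0<T\}$, every right neighborhood of $\tau_0$ has positive $dK^+$-measure, and so meets $\{\bar Y=\bar L\}$. By right-continuity, $\bar Y_{\tau_0}=\bar L_{\tau_0}$ on this event. Since also $K^+_{\tau_0}=K^+_t$, the right side of \eqref{game} is nonpositive for $\tau=\tau_0$. Symmetrically, it is nonnegative for $\sigma=\sigma_0$. Thus
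\[
\E_t[R_t(\tau,\sigma_0)]\le\bar Y_t\le\E_t[R_t(\tau_0,\sigma)],\qquad\tau,\sigma\in\mathcal{T}_t,
\]
so $(\tau_0,\sigma_0)$ is a saddle point with value $\bar Y_t$.
\end{proof}

\end{document}
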